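\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\Core{{\mathcal C}}
\def\G{{\mathcal G}}
\def\Fam{{\mathcal P}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\tX{{\widetilde X}}
\def\tx{{\tilde x}}
\def\one{{\bm 1}}
\def\FDR{{\mathrm{FDR}}}
\def\dist{{\mathrm{dist}}}
\def\sgn{{\mathrm{sgn}}}

\title{Approximate Knockoffs Are Hard to Sample:\\A Tight Trade-off Between Validity and Separation}
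\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs select features with control of the false discovery rate (FDR), provided that one can sample synthetic features which are exchangeable with the real ones. Bates, Cand\`es, Janson, and Wang showed that exact sampling takes exponentially many queries to the density, and asked how approximation trades off against running time. In this work, we answer this question in the worst case. We construct distributions of $p$ features that have exact knockoffs differing from the data in every coordinate. Yet a sampler with polynomially many density and conditional sampling queries, and with exchangeability error $h$, can change only an $O(h+1/p)$ fraction of the coordinates. A one-query sampler matches this bound. We also prove that FDR control itself forces approximate exchangeability, so that at any fixed target level the fraction is $\Theta(1/n+1/p)$ with $n$ observations. As a result, signals that exact knockoffs detect from $O(\log p)$ observations require more than $p$ observations with efficiently sampled ones. The trade-off persists for binary features up to polylogarithmic factors, and a version of it holds for explicit models with tractable marginals unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
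\end{abstract}

\section{Introduction}
Predictive models are routinely used to decide which of thousands of measured features matter for an outcome. When these decisions guide follow-up experiments, one needs a guarantee that few of them are wrong, however complicated the model. The model-X framework \citep{candes2018} obtains such guarantees from knowledge of the distribution of the features, and it offers two procedures. The Conditional Randomization Test (CRT) redraws one feature at a time and recomputes an importance statistic after each draw. The knockoff filter \citep{barber2015,candes2018} draws one synthetic copy of all the features, called \emph{knockoffs}, and controls the false discovery rate (FDR) with a single fit.

Knockoffs have to meet two competing requirements. They must be \emph{valid}: swapping a feature with its knockoff must preserve the joint distribution. They must also be \emph{separated} from the data, because an identical copy is valid but has no power. Good exact samplers are known for Gaussian features, hidden Markov models, mixtures, and graphical models of small treewidth \citep{candes2018,sesia2019,gimenez2019,bates2021}. For general distributions, \citet{bates2021} proved that an exact sampler with access only to the unnormalized density needs $2^d-1$ queries to change $d$ coordinates. In practice one often settles for approximate knockoffs, obtained by matching moments or by training a generator \citep{candes2018,romano2020,jordon2019}. \citet[Section~6]{bates2021} name approximation as a possible way around their bound, and leave open ``the tradeoff between knockoff approximation quality and time complexity'':
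\begin{equation*}
\text{\emph{Can approximation make useful knockoffs cheap to sample?}}
\end{equation*}
To see what is at stake, consider a study with $n$ patients and $p\geq n$ genetic markers. Two cheap samplers are always available. We can redraw one marker per patient from its conditional distribution, which is exactly valid. We can also overwrite a patient's entire record with a probability of order $1/n$, which happens too rarely to do much harm. In both cases, the knockoff of a typical marker differs from the real one in $O(1)$ patients, and almost all of the study is wasted.

In this paper, we show that no efficient general-purpose sampler improves on these two by more than a constant factor. This remains true on distributions that have perfectly separated exact knockoffs, and for samplers that can draw from every conditional distribution.

We remark that our results concern samplers applied independently to each observation, and the full model-X guarantee, which covers every response and every statistic. They do not rule out approximate knockoffs for a structured family of distributions or for one particular statistic.

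\subsection{Related work}
The closest result is the lower bound of \citet[Theorem~3]{bates2021}. It rests on the need to \emph{verify} a proposal: an exact sampler has to check the density at every point obtained by swapping coordinates. That argument does not apply once a small error is allowed, and it does not cover conditional sampling. Our bounds rest instead on the difficulty of \emph{finding} a good proposal. We are not aware of an earlier query lower bound for approximate knockoffs.

On the statistical side, \citet{barber2020} bound the FDR of approximate knockoffs by a divergence computed one feature at a time, and they give a converse for a specially designed testing procedure. \cref{thm:fdr} below is a converse for the knockoff filter itself. \citet{fan2025} obtain asymptotic FDR control for specific statistics, and \citet{wang2022} compare the power of the CRT and of exact knockoffs in linear models. Our conditional oracle is the subcube model from distribution testing \citep{bhattacharyya2018}.

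Our proofs use several known devices. Knockoffs for a mixture can be sampled through its latent component \citep{sesia2019,gimenez2019}. A hidden pairing is invisible until two queries collide, as in the classical lower bound for Simon's problem \citep{simon1997}. The Hamming weight modulo an integer is nearly uniform on every large subcube \citep{kamp2007}. Finally, noise sensitivity is bounded by total influence \citep{odonnell2014}.

\subsection{Contributions}
We first show that FDR control implies a weak form of approximate exchangeability (\cref{thm:fdr}). Lower bounds for this notion therefore apply to every sampler that controls the FDR, however its quality is measured. We then determine the worst-case trade-off between error and separation up to constant factors (\cref{prop:baseline,thm:main}), and we derive an exponential gap in sample size between exact and efficiently sampled knockoffs (\cref{cor:power}). These results use an alphabet of polynomial size. A different construction gives the same trade-off for binary features, up to polylogarithmic factors (\cref{thm:binary}). Lastly, we show that the difficulty remains when the distribution is given explicitly and all its marginals are easy to compute (\cref{thm:explicit}).

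\section{Background}
We begin with notation. The feature vector $X\sim P$ takes values in $\A^p$, where $\A$ is a finite alphabet with at least two symbols and $p\geq2$. We write $[p]=\{1,\dots,p\}$, $x_{-J}$ for the coordinates of $x$ outside $J$, and $S\oplus S'$ for the symmetric difference of two sets. For a pair $z=(x,\tx)$ and $S\subseteq[p]$, let $z^S$ be the pair obtained by exchanging $x_j$ and $\tx_j$ for all $j\in S$, and let $x^S$ be the first component of $z^S$. The set of changed coordinates, $\Delta(z)=\{j:x_j\neq\tx_j\}$, is unaffected by swaps. Logarithms are natural unless a base is shown.

\subsection{Model-X knockoffs}
Let $\mu$ be the law of a pair $Z=(X,\tX)$ with $X\sim P$. We measure the effect of a swap by the squared Hellinger distance
\begin{equation}
D(S)=\frac12\sum_z\Big(\sqrt{\mu(z)}-\sqrt{\mu(z^S)}\Big)^2=1-\sum_z\sqrt{\mu(z)\mu(z^S)}.
\end{equation}
It is at most the total variation distance and at most the Kullback--Leibler divergence, so our lower bounds hold for those measures too.

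\begin{definition}[Exact knockoffs and separation]
The law $\mu$ is \emph{exact} if $D(\{j\})=0$ for all $j\in[p]$. Its \emph{separation} is $\rho(\mu)=\E|\Delta(Z)|/p$. We denote by $\rho^*(P)$ the largest separation of an exact law with $X\sim P$.
\end{definition}

\subsection{The knockoff filter}
The data are $n$ independent rows $(Z_i,Y_i)$, where $Z_i=(X_i,\tX_i)\sim\mu$ and the real response $Y_i$ is independent of $\tX_i$ given $X_i$. Feature $j$ is \emph{null} if $Y$ is independent of $X_j$ given $X_{-j}$. A \emph{knockoff statistic} is a function $W=(W_1,\dots,W_p)$ of the data such that swapping $S$ in every row negates $W_j$ for $j\in S$ and leaves the other entries unchanged. At level $q\in(0,1/2]$, the knockoff+ filter selects $\{j:W_j\geq\theta\}$, where $\theta$ is the smallest nonzero value among the $|W_j|$ with
\begin{equation}
\label{eq:filter}
1+|\{j:W_j\leq-\theta\}|\leq q\,|\{j:W_j\geq\theta\}|.
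\end{equation}
It selects nothing if there is no such value. The FDR is the expected fraction of selected features that are null, with $0/0=0$. We write $\FDR_n(\mu)$ for its supremum over all laws of $Y$ given $X$ and all knockoff statistics. If $\mu$ is exact, then $\FDR_n(\mu)\leq q$ for every $n$ \citep{candes2018}.

\subsection{Sampling with oracle access}
A \emph{model} is a distribution $P$ together with an unnormalized density $\Phi\propto P$. A \emph{density query} at $x$ returns $\Phi(x)$. A \emph{conditional query} fixes the values of any set of coordinates and returns a fresh draw from $P$ given those values, or reports that they have probability zero. An \emph{$N$-query sampler} is a randomized algorithm that receives $X\sim P$, makes at most $N\geq1$ adaptive queries of either kind, and outputs $\tX$. Its computation is unrestricted, and it may know $n$ and a family of models that contains the true one. Below, $\mu$ denotes the law of $(X,\tX)$ that the sampler produces.

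\section{The cost of approximate knockoffs}
We now turn to our results. We start by identifying how much exchangeability is needed for FDR control, and then ask how much separation a sampler can achieve under that requirement.

\subsection{From FDR control to approximate exchangeability}
The natural relaxation of exactness asks that $D(\{j\})$ be small on average. We use a slightly weaker one, in which a swap of $j$ may be accompanied by swaps within a small exceptional set.

\begin{definition}[Approximate knockoffs]
\label{def:approx}
For an integer $k\geq0$ and $h\geq0$, the law $\mu$ is \emph{$(k,h)$-approximate} if there are a set $J\subseteq[p]$ with $|J|\leq k$ and sets $S_j$, $j\notin J$, such that
\begin{equation}
S_j\setminus J=\{j\}\quad\text{and}\quad\sum_{j\notin J}D(S_j)\leq hp.
\end{equation}
\end{definition}

For $k=0$, this is the natural relaxation. The exceptional set is what makes the following converse possible.

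\begin{theorem}[FDR control implies approximate exchangeability]
\label{thm:fdr}
Let $k=\lceil1/q\rceil$. If $\FDR_n(\mu)\leq0.9$, then $\mu$ is $\big(k,(k+3)/n\big)$-approximate.
\end{theorem}

The proof is in \cref{proof:fdr}. Note that the hypothesis allows the FDR to be far above its nominal level.

\subsection{A tight trade-off between error and separation}
\cref{algo:baseline} combines the two cheap samplers from the introduction.

\begin{algorithm}[t]
\caption{\label{algo:baseline}Baseline sampler}
\begin{algorithmic}
\Procedure{Baseline}{row $x\in\A^p$, error $h\in[0,1]$}
\State{With probability $h$, \Return a vector that differs from $x$ in every coordinate}
\State{Draw $j$ uniformly from $[p]$}
\State{\Return a draw from $P$ given $X_{-j}=x_{-j}$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:baseline}
For every $P$, \cref{algo:baseline} is $(0,h)$-approximate and satisfies
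\begin{equation}
\rho(\mu)\geq\max\Big\{h,\frac{\rho^*(P)}{2p}\Big\}\quad\text{and}\quad\FDR_n(\mu)\leq q+nh.
\end{equation}
\end{proposition}

Our main result says that further queries do not help.

\begin{theorem}[Lower bound]
\label{thm:main}
For all $p,N$ and $k\geq0$, there is a family $\Fam$ of models, over an alphabet of size $2\big(N+1+(2p)^{k+2}\big)^{13}$, with $\rho^*(P)=1$ for every $P\in\Fam$ and the following property. For every $N$-query sampler there is a model in $\Fam$ on which, for all $h$,
\begin{equation}
\label{eq:main}
\mu\text{ is $(k,h)$-approximate}\quad\implies\quad\rho(\mu)\leq6h+\frac{k+2}{p}.
\end{equation}
\end{theorem}

We prove these statements in \cref{proof:baseline,proof:main}. In the hard models, the symbols of each feature are secretly paired, and the support is a sparse random set that respects the pairing. Replacing every symbol by its partner gives exact knockoffs. A sampler can find many points of the support. However, changing two coordinates validly requires four points in a specific configuration, and it cannot find those.

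\paragraph{Behavior of the bound as a function of $N$.}
The budget enters only through the size of the alphabet. For fixed $k$, features with $O(\log p)$ bits defeat any given polynomial budget. Features with $O(p)$ bits defeat $N=2^p$, even at a constant error such as $h=0.01$. The budget may also include queries spent in advance to train a generator. In that case, \cref{eq:main} holds for the trained generator with probability at least $1-1/p$ (see the end of \cref{proof:main}).

\paragraph{Implications of \cref{thm:main}.}
Take $k=\lceil1/q\rceil$. By \cref{thm:fdr}, on the hard model
\begin{equation}
\label{eq:fdr_sep}
\FDR_n(\mu)\leq0.9\quad\implies\quad\rho(\mu)\leq24k\Big(\frac1n+\frac1p\Big).
\end{equation}
\cref{algo:baseline} with $h=0.4/n$ meets the condition on the left. For fixed $q$, the optimal worst-case separation is therefore $\Theta(1/n+1/p)$. This loss of separation is also a loss of power. Each symbol in $\Fam$ carries a sign $\sgn(\cdot)\in\{\pm1\}$, and for $I\subseteq[p]$ with $|I|=k$ we consider the response
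\begin{equation}
\label{eq:response}
Y=\beta\sum_{j\in I}\sgn(X_j)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1)\text{ independent of }(X,\tX).
\end{equation}

\begin{corollary}
\label{cor:power}
Let $k=\lceil1/q\rceil\leq p$ and $0<\beta\leq k^{-1/2}$, and let $\Fam$ be the family in \cref{thm:main}.
\begin{enumerate}
\item For every model in $\Fam$, there are exact knockoffs and a statistic such that, for every $I$ and $n\geq32\beta^{-2}\log(2p)$, the filter selects all of $I$ with probability at least $1-1/p$.
\item For every $n$ and every $N$-query sampler, there are a model in $\Fam$ and a set $I$ such that either $\FDR_n(\mu)>0.9$ or, for every knockoff statistic,
\begin{equation}
\P[\text{some feature is selected}]\leq\FDR_n(\mu)+3\beta k^{3/2}\sqrt{1+n/p}.
\end{equation}
\end{enumerate}
\end{corollary}

The proof is in \cref{proof:power}. For example, fix $q$ and set $\beta=0.01k^{-3/2}$. Exact knockoffs find the signal with $O(\log p)$ observations. On its hard model, a sampler that controls the FDR at level $q$ makes a discovery with probability at most $q+0.05$ whenever $n\leq p$.

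\subsection{Binary features}
The previous construction hides a partner among many symbols. A binary feature has only one possible partner, so one may hope that small alphabets are easier. We show that they are easier by at most a polylogarithmic factor.

\begin{theorem}
\label{thm:binary}
For every $k\geq0$ there is a constant $C_k$ such that the following holds for all $p$ and $N$. There is a family of models on $\{0,1\}^p$, each with $\rho^*(P)\geq1/10$, such that for every $N$-query sampler there is a model in the family on which, for all $h$,
\begin{equation}
\label{eq:binary}
\mu\text{ is $(k,h)$-approximate}\quad\implies\quad\rho(\mu)\leq C_k\log^8(Np)\Big(h+\frac1p\Big).
\end{equation}
\end{theorem}

In particular, FDR control at a fixed level with constant separation requires $\log(Np)=\Omega(\min\{n,p\}^{1/8})$. We do not claim that the power of the logarithm is optimal.

The proof is in \cref{proof:binary}, and we outline it here. The model contains many randomly placed subcubes, which provide exact knockoffs. From a typical point of a subcube, one could try to recover its free coordinates by inspecting nearby points. We make no attempt to prevent this. Instead, we flatten the density on a thin band of Hamming weights, which hides the subcubes from points well inside the band. From those points, the sampler cannot change many coordinates without proposing swaps that leave the support. Exchangeability then spreads this limitation to all other points: every large subcube crosses the band, and a valid sampler has to propose a subcube equally often from all of its vertices.

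\subsection{Explicit models}
Finally, we remove the oracle. Given a graph $G$ on $[p-1]$, let $P_G$ be the law of $p-1$ independent fair bits together with
\begin{equation}
X_p=\sum_{\{i,j\}\in G}X_iX_j\pmod2.
\end{equation}
The zeros of a quadratic polynomial over $\mathbb F_2$ can be counted in polynomial time \citep{ehrenfeucht1990}. Hence every marginal and conditional probability of $P_G$ can be computed exactly in polynomial time, and the CRT is easy to run.

\begin{theorem}
\label{thm:explicit}
Fix $k\geq0$ and $\eta\in(0,1/2)$, and let $h=h(p)$ be computable in time polynomial in $p$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no randomized polynomial-time sampler that, given $G$, is always $(k,h)$-approximate for $P_G$ and has separation at least $6h+p^{\eta-1}$ whenever $\rho^*(P_G)\geq p^{-\eta}$.
\end{theorem}

The proof, in \cref{proof:explicit}, shows that the achievable separation is governed by the independence number of $G$. By \cref{thm:fdr}, the result covers samplers that control the FDR with $n=p$ observations, for which $h=O(1/p)$ at a fixed level.

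\section{Conclusion}
We have determined how much approximation can help a general-purpose knockoff sampler. In the worst case, it buys a separation proportional to the error, which is what one gets by ignoring validity on the same fraction of the rows. Since FDR control forces this error to be of order $1/n$, efficiently sampled knockoffs can be nearly powerless on distributions where exact knockoffs succeed. Access to all conditional distributions, which is enough for the CRT, is therefore not enough for knockoffs. Our hard models have irregular supports, so they leave room for positive results under regularity assumptions. The optimal logarithmic factor for binary features, and samplers that couple different rows, are natural next questions.

\appendix
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

\section{Proofs}
Throughout this section, we split the Hellinger distance according to the set of changed coordinates. For $T\subseteq[p]$, let
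\begin{equation}
D_T(S)=\frac12\sum_{z:\,\Delta(z)=T}\Big(\sqrt{\mu(z)}-\sqrt{\mu(z^S)}\Big)^2,\qquad\text{so that}\qquad\sum_TD_T(S)=D(S).
\end{equation}
When $\mu$ is $(k,h)$-approximate, $J$ and $S_j$ are the sets from \cref{def:approx}. They may depend on the entire model, so the events that we bound by query arguments will cover all possible choices of them.

\subsection{Useful inequalities}
On functions of $\{z:\Delta(z)=T\}$, define $(\sigma_Sf)(z)=f(z^S)$. These operators are commuting symmetric involutions, and $\sigma_S\sigma_{S'}=\sigma_{S\oplus S'}$. For $f=\sqrt\mu$, we have $D_T(S)=\frac12\|f-\sigma_Sf\|^2=\langle f,(\mathrm{Id}-\sigma_S)f\rangle$.

\begin{lemma}[Leaving the support]
\label{lemma:support}
For all $T,S,S'\subseteq[p]$,
\begin{align}
\P[\Delta(Z)=T,~P(X^S)=0]&\leq D_T(S),\label{eq:one}\\
\P[\Delta(Z)=T,~P(X^S)P(X^{S'})P(X^{S\oplus S'})=0]&\leq3D_T(S)+3D_T(S').\label{eq:three}
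\end{align}
\end{lemma}
\begin{proof}
Let $E=\{z:\Delta(z)=T,~\mu(z)>0,~\mu(z^S)=0\}$. The left side of \cref{eq:one} is at most $\mu(E)$. The set $E$ and its image under the swap are disjoint, and each contributes $\mu(E)/2$ to $D_T(S)$. This proves \cref{eq:one}. The triangle inequality gives $D_T(S\oplus S')\leq2D_T(S)+2D_T(S')$, and \cref{eq:three} follows by a union bound.
\end{proof}

\begin{lemma}[Random swaps]
\label{lemma:noise}
Let $\xi_j$, $j\in U$, be independent Bernoulli variables with mean $\tau\leq1/2$, and let $R$ be the symmetric difference of the sets $S_j$ with $\xi_j=1$. Then $\E[D_T(R)]\leq\tau\sum_{j\in U}D_T(S_j)$.
\end{lemma}
\begin{proof}
The operators $L_j=\tau(\mathrm{Id}-\sigma_{S_j})$ have a common orthonormal eigenbasis and eigenvalues in $[0,1]$. Moreover, $\E[\sigma_R]=\prod_j(\mathrm{Id}-L_j)$. The claim follows from $1-\prod_j(1-a_j)\leq\sum_ja_j$ for $a_j\in[0,1]$.
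\end{proof}

The last inequality is a standard Fourier estimate (cf.\ \citep{kamp2007}).

\begin{lemma}[Equidistribution]
\label{lemma:mod}
Let $\xi_j$ be as above, let $s_j\in\{\pm1\}$, and let $M$ be a positive integer with $\tau|U|\geq M^2$. Then $\sum_{j\in U}s_j\xi_j$ takes each residue modulo $M$ with probability between $0.96/M$ and $1.04/M$.
\end{lemma}
\begin{proof}
For $0<\ell<M$, the characteristic function at $2\pi\ell/M$ has modulus
\begin{equation*}
\big(1-4\tau(1-\tau)\sin^2(\pi\ell/M)\big)^{|U|/2}\leq e^{-M^2\sin^2(\pi\ell/M)}\leq e^{-4\min\{\ell,M-\ell\}^2}.
\end{equation*}
These bounds sum to less than $0.04$, and Fourier inversion gives the claim.
\end{proof}

\subsection{Proof of \cref{thm:fdr}}
\label{proof:fdr}
Let $h=(k+3)/n$. Among the sets of size at most $k$ all of whose nonempty subsets $S$ have $D(S)>h$, let $J$ be maximal under inclusion. Suppose first that $|J|<k$. For every $j\notin J$, maximality gives a nonempty $S_j\subseteq J\cup\{j\}$ with $D(S_j)\leq h$, and this set must contain $j$. Thus $\mu$ is $(k,h)$-approximate.

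It remains to show that $|J|=k$ implies $\FDR_n(\mu)>0.9$. Let $Y=\psi(X_{-J})$, where $\psi$ is injective and real-valued. Every feature in $J$ is then null. For $S\subseteq[p]$, define
\begin{equation*}
\ell(S)=\prod_{i=1}^n\mu(Z_i^S)\,\one\big[Y_i=\psi\big((X_i^S)_{-J}\big)\big].
\end{equation*}
For $j\in J$, let $W_j\in\{-1,0,1\}$ be the sign of $\max_{S\not\ni j}\ell(S)-\max_{S\ni j}\ell(S)$, and let $W_j=0$ for $j\notin J$. Swapping $S'$ in the data replaces $\ell(S)$ by $\ell(S\oplus S')$, so $W$ is a knockoff statistic.

Almost surely, $\ell(\emptyset)>0$. If $\ell(S)>0$, then every column in $S\setminus J$ equals its knockoff, and so $\ell(S)=\ell(S\cap J)$. For nonempty $S\subseteq J$, Markov's inequality gives
\begin{equation*}
\P[\ell(S)\geq\ell(\emptyset)]\leq\E\sqrt{\ell(S)/\ell(\emptyset)}=(1-D(S))^n\leq e^{-k-3}.
\end{equation*}
Hence $W_j=1$ for all $j\in J$ with probability at least $1-2^ke^{-k-3}>0.95$. On this event, \cref{eq:filter} holds at $\theta=1$ because $qk\geq1$. The filter then selects exactly $J$, and all of its discoveries are false. \qed

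\subsection{Proof of \cref{prop:baseline}}
\label{proof:baseline}
Write $\mu=(1-h)\mu_0+h\mu_1$, where $\mu_0$ is the law of the branch that redraws one coordinate. If $\Delta(z)=\{j\}$, then $\mu_0(z)=P(x)P(\tx)/(p\,\P[X_{-j}=x_{-j}])$, which is symmetric in $x$ and $\tx$. So $\mu_0$ is exact. Swapping therefore moves $\mu$ by at most $h$ in total variation, and $D(\{j\})\leq h$. With probability at least $1-nh$ all rows use $\mu_0$, which gives $\FDR_n(\mu)\leq q+nh$.

Since $\rho(\mu_1)=1$, it remains to show that $\rho(\mu_0)\geq\rho^*(P)/(2p)$. Let $(X,X')$ have any exact law. Swapping $j$ leaves $X_{-j}$ unchanged, so for every symbol $a$,
\begin{equation*}
\P[X_j=a\neq X'_j\mid X_{-j}]=\P[X'_j=a\neq X_j\mid X_{-j}]\leq\P[X_j\neq a\mid X_{-j}].
\end{equation*}
It follows that $\P[X_j\neq X'_j\mid X_{-j}]\leq2\P[X_j\neq a\mid X_{-j}]$. Averaging over $a$ drawn from the conditional law of $X_j$, we see that redrawing $X_j$ changes it with probability at least $\P[X_j\neq X'_j]/2$. Averaging over $j$ completes the proof. \qed

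\subsection{Proof of \cref{thm:main}}
\label{proof:main}

\subsubsection{Construction}
Let $K=N+1+(2p)^{k+2}$, so that $K\geq4p^2\geq16$. Set $m=K^{13}$, $\lambda=K^{-4}$, and $\A=\{\pm1\}\times[m]$. The sign of a symbol is its first component. Draw independent uniform permutations $\pi_1,\dots,\pi_p$ of $[m]$. In coordinate $j$, the symbol $(+1,a)$ has \emph{class} $a$ and the symbol $(-1,a)$ has class $\pi_j(a)$. Each symbol thus has a unique \emph{partner} with the same class and the opposite sign. Let $\mathrm{cl}(x)\in[m]^p$ be the vector of classes of $x$. Draw $F:[m]^p\to\{0,1\}$ with independent Bernoulli$(\lambda)$ values, and set $\Phi(x)=F(\mathrm{cl}(x))$.

Let $\G$ be the event that $F$ has at least $\lambda m/2$ ones on every axis-parallel line. By Chernoff's bound, $\P[\G^c]\leq pm^pe^{-K^9/8}\leq1/K$. The family $\Fam$ consists of the models that arise on $\G$.

For such a model, let $\tX_j$ be the partner of $X_j$ for all $j$. Then $Z$ is uniform on the pairs $(x,\tx)$ of coordinatewise partners with $F(\mathrm{cl}(x))=1$. This set is invariant under swaps, and so $\rho^*(P)=1$.

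\subsubsection{Lemmas}
Call four distinct points a \emph{parallelogram} if, in each coordinate, every symbol occurs an even number of times among them. Any three points of a parallelogram determine the fourth. Let $\Pi$ be the set of pairs $z=(x,\tx)$ for which there are $S,S'$ with $|S\cup S'|\leq k+2$ such that $x,x^S,x^{S'},x^{S\oplus S'}$ are distinct points in the support of $P$. These four points form a parallelogram.

\begin{lemma}
\label{lemma:parallelogram}
For every $N$-query sampler, some model in $\Fam$ has $\mu(\Pi)\leq1/p^2$.
\end{lemma}
\begin{proof}
Consider the following procedure. Draw $X\sim P$, run the sampler, and then query $\Phi(X^S)$ for all $|S|\leq k+2$. There are at most $(2p)^{k+2}$ such sets. We implement the procedure with density queries only. A conditional query that fixes all coordinates needs one density query. For any other conditional query, and for the draw of $X$, we query uniform points with the required coordinates until one has $\Phi=1$. We abort if this takes more than $K^5$ trials. The procedure makes at most $K^6$ queries and sees at most $K$ points with $\Phi=1$, which we call positive.

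On $\G$, each trial succeeds with probability at least $\lambda/2$. So the procedure aborts with probability at most $Ke^{-K/2}\leq1/K$, and it otherwise agrees with an exact simulation. If $Z\in\Pi$, it sees a parallelogram of positive points.

Now run the procedure on an ideal oracle whose values are independent Bernoulli$(\lambda)$ variables on all of $\A^p$. Draw the permutations independently of this run. The real and ideal runs can be coupled to agree unless two distinct points queried in the ideal run have the same class vector. Each pair does so with probability at most $1/m$. The coupling therefore fails with probability at most $K^{12}/m=1/K$.

In the ideal run, call a query \emph{closing} if it is made at a new point that completes a parallelogram with three positive points already seen. Each triple of positive points has at most one completion, so there are at most $K^3$ closing queries. Given the past, each of them is positive with probability $\lambda$. A positive parallelogram requires a positive closing query, so it appears with probability at most $K^3\lambda=1/K$.

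Altogether, $\E[\one_\G\,\mu(\Pi)]\leq3/K$. Since $\P[\G]\geq3/4$, some model in $\Fam$ has $\mu(\Pi)\leq4/K\leq1/p^2$.
\end{proof}

\subsubsection{Proof of \cref{eq:main}}
Take the model from \cref{lemma:parallelogram}, and suppose that $\mu$ is $(k,h)$-approximate. Fix $T$ such that $U=T\setminus J$ has at least two elements, and let $i,j\in U$ be distinct. If $\Delta(z)=T$, the points $x,x^{S_i},x^{S_j},x^{S_i\oplus S_j}$ are distinct, as their coordinates $i$ and $j$ show. Also, $|S_i\cup S_j|\leq k+2$. If $P(x)>0$ and $z\notin\Pi$, one of the last three points must then lie outside the support. Applying \cref{eq:three} and averaging over $i,j$ gives
\begin{equation*}
\P[\Delta(Z)=T,~Z\notin\Pi]\leq\frac6{|U|}\sum_{j\in U}D_T(S_j).
\end{equation*}
Multiplying by $|U|$ and summing over $T$, we obtain
\begin{equation*}
\E|\Delta(Z)|\leq k+1+6\sum_{j\notin J}D(S_j)+p\,\mu(\Pi)\leq k+2+6hp.
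\end{equation*}
This proves the theorem. \qed

The last step only needs $\mu(\Pi)\leq1/p$. If the sampler has a randomized training phase, \cref{lemma:parallelogram} bounds the average of $\mu(\Pi)$ over training by $1/p^2$. Markov's inequality then gives the statement about trained generators.

\subsection{Proof of \cref{cor:power}}
\label{proof:power}
For the first part, use the partner knockoffs and
\begin{equation*}
W_j=\frac12\sum_{i=1}^nY_i\big(\sgn(X_{ij})-\sgn(\tX_{ij})\big)=\sum_{i=1}^nY_i\,\sgn(X_{ij}).
\end{equation*}
Given $\mathrm{cl}(X)$, the signs of the coordinates of $X$ are independent and uniform. Hence $Y\sgn(X_j)-\beta\one[j\in I]$ is centered and sub-Gaussian with variance proxy $1+k\beta^2\leq2$. With probability at least $1-2pe^{-n\beta^2/16}\geq1-1/p$, we have $W_j>n\beta/2$ for all $j\in I$ and $|W_j|<n\beta/2$ for all $j\notin I$. Then \cref{eq:filter} holds at $\min_{j\in I}W_j$, and all of $I$ is selected.

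For the second part, take the model from \cref{thm:main} and assume that $\FDR_n(\mu)\leq0.9$. Let $I$ consist of the $k$ coordinates least likely to be changed, so that $\E|\Delta(Z)\cap I|\leq k\rho(\mu)$. Define
\begin{equation*}
Y'=\frac\beta2\sum_{j\in I}\big(\sgn(X_j)+\sgn(\tX_j)\big)+\varepsilon.
\end{equation*}
This is a swap-invariant function of $(Z,\varepsilon)$. Any knockoff statistic evaluated on the rows $(Z_i,Y'_i)$ is therefore a knockoff statistic of the rows $(Z_i,\varepsilon_i)$. All features are null for the response $\varepsilon$, so with $Y'$ in place of $Y$ the filter makes a selection with probability at most $\FDR_n(\mu)$.

Given $Z$, both $Y$ and $Y'$ are Gaussian with unit variance, and their means differ by at most $\beta|\Delta(Z)\cap I|$. The Kullback--Leibler divergence between the two data sets is thus at most $n\beta^2k^2\rho(\mu)/2$. By Pinsker's inequality and \cref{eq:fdr_sep}, their total variation distance is at most $\frac12\beta k\sqrt{n\rho(\mu)}\leq3\beta k^{3/2}\sqrt{1+n/p}$. \qed

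\subsection{Proof of \cref{thm:binary}}
\label{proof:binary}

\subsubsection{Construction}
We write $|y|$ for the Hamming weight and $\dist$ for the Hamming distance. For a sufficiently large absolute constant $C_0$, set
\begin{equation*}
\lambda=2^{-k-5},\quad r=\lceil C_0(k+1)\log_2(2Np)\rceil,\quad b=\lceil2r\log_2(2p)\rceil,\quad M=4rb/\lambda,\quad t=M^2.
\end{equation*}
Then $t=O_k(\log^6(Np))$ and $M^3/r=O_k(\log^8(Np))$. If $p<2t$, the bound in \cref{eq:binary} exceeds one for large $C_k$, and the family consisting of the uniform distribution suffices. So we assume $p\geq2t$. In particular, $p$ is large, $k\leq r/8$, and $r,b,M,1/\lambda\leq p$.

The \emph{pieces} are all subcubes $Q$ of $\{0,1\}^p$, each with intensity $\lambda_Q=\lambda2^{-p}$, and one additional copy of each singleton, with intensity $\lambda_Q=\lambda$. A subcube through $y$ is specified by its free coordinates. It contains $y'$ exactly when these include all the coordinates where $y$ and $y'$ differ. Hence
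\begin{equation}
\label{eq:intensity}
\sum_{Q\ni y,y'}\lambda_Q\leq2\lambda\,2^{-\dist(y,y')},
\end{equation}
with equality when $y=y'$. Draw independent counts $\nu_Q\sim\mathrm{Poisson}(\lambda_Q)$, and let $c(y)=\sum_{Q\ni y}\nu_Q$, which is Poisson with mean $2\lambda$. Define the \emph{band} and its \emph{core} by
\begin{equation*}
\B=\{y:|y|\bmod M\in[0,3r)\}\quad\text{and}\quad\Core=\{y:|y|\bmod M\in[r,2r)\}.
\end{equation*}
Every point within distance $r$ of $\Core$ lies in $\B$. The density is
\begin{equation}
\Phi(y)=\max\{c(y),\,b\,\one[y\in\B]\}.
\end{equation}
The family consists of the models that arise on the event $\G$ that the following conditions hold:
\begin{enumerate}
\item $\lambda2^p\leq\sum_yc(y)\leq3\lambda2^p$, and $V:=\sum_Q\nu_Q|Q|\dim(Q)\geq0.4\lambda p2^p$;
\item $c(y)\leq p$ for all $y$;
\item in every subcube with at least $100p^2$ points, $c\geq1$ on at least a $\lambda/4$ fraction of the points.
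\end{enumerate}

\subsubsection{Lemmas}
\begin{lemma}
\label{lemma:good}
We have $\P[\G]\geq1/2$, and $\rho^*(P)\geq1/10$ on $\G$.
\end{lemma}
\begin{proof}
The sum $\sum_yc(y)$ has mean $2\lambda2^p$ and variance $\sum_Q\lambda_Q|Q|^2=\lambda(3^p+2^p)$. The variable $V$ has mean $\lambda p2^p/2$ and variance at most $\lambda p^23^p$. By Chebyshev's inequality, the first condition fails with probability at most $102p(3/4)^p$. Since $\E[4^{c(y)}]=e^{6\lambda}\leq2$, the second fails with probability at most $2^{1-p}$. The additional singletons have nonzero counts independently, each with probability at least $\lambda/2\geq1/(2p)$. By Chernoff's bound, the third condition fails with probability at most $3^pe^{-6p}$. For large $p$, these three probabilities sum to less than $1/2$.

\cref{lemma:mod} with $U=[p]$ and $\tau=1/2$ gives $b|\B|\leq1.04\cdot3rb2^p/M\leq\lambda2^p$. So $\sum_y\Phi(y)\leq4\lambda2^p$ on $\G$. Since $\Phi\geq\sum_Q\nu_Q\one_Q$, the distribution $P$ is a mixture of the uniform distributions on the pieces, with weights $\nu_Q|Q|/\sum_y\Phi(y)$, and of a remainder. On the component $Q$, let $\tX$ be the vertex of $Q$ opposite to $X$. On the remainder, let $\tX=X$. Each component is invariant under swaps, and the separation is $V/(p\sum_y\Phi(y))\geq1/10$.
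\end{proof}

Given $z=(x,\tx)$, call $J$ \emph{admissible} if $|J|\leq k$ and $U=\Delta(z)\setminus J$ has at least $2t$ elements. For such a $J$, obtain a random point $y$ from $x$ by flipping each coordinate of $U$ independently with probability $\tau=t/|U|\leq1/2$. Let $[y]_J$ be the set of points that agree with $y$ outside $J$. We say that $z$ is \emph{porous} if, for every admissible $J$,
\begin{equation}
\P_y\big[\Phi\text{ vanishes on }[y]_J\big]\geq1/2.
\end{equation}
The next lemma says that, from the core, a sampler almost always proposes a porous pair.

\begin{lemma}
\label{lemma:porous}
For every $N$-query sampler, some model in the family has
\begin{equation*}
\P[X\in\Core,~Z\text{ is not porous}]\leq p^{-2}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $x\in\Core$, and run the sampler on input $x$ with a random $\Phi$.

\emph{Removing conditional queries.} If the subcube of a conditional query has fewer than $100p^2$ points, we read all of it. Otherwise, we draw uniform points $u$ from it and accept with probability $\min\{1,\Phi(u)/p\}$. After $4p^3$ rejections, we abort and output $x$. On $\G$ we have $\Phi\leq p$, and each trial is accepted with probability at least $\lambda/(4p)\geq1/(4p^2)$. The resulting sampler makes at most $N'=100Np^3$ density queries. On $\G$, it can be coupled to agree with the original one except with probability $Ne^{-p}$.

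\emph{Removing nearby queries.} We next answer $b$ to every query within distance $r$ of $x$. All such points lie in $\B$, so these answers are correct unless one of them has $c>b$. Since $\E[2^{c(u)}]\leq2$, this has probability at most $(2p)^r\cdot2^{1-b}\leq2^{-r}$. At any other query $u$, we reveal $\nu_Q$ for all pieces $Q\ni u$, which determines $\Phi(u)$.

Let $z$ be the output of this modified run. It is a function of the revealed counts and of the sampler's coins. At every step, given the past, the counts not yet revealed are independent and have their original laws. For an admissible $J$, define
\begin{equation*}
\gamma_J(Q)=\P_y\big[Q\cap[y]_J\neq\emptyset\big]\quad\text{and}\quad\Lambda_J=\sum_Q\nu_Q\gamma_J(Q).
\end{equation*}
The weight of any point of $[y]_J$ is within $k$ of $|y|$. By \cref{lemma:mod}, $[y]_J$ meets $\B$ with probability at most $1.04(3r+2k)/M\leq1/4$. It meets a piece with a nonzero count with probability at most $\Lambda_J$. Thus $z$ is porous if $\Lambda_J\leq1/4$ for all admissible $J$. We bound the revealed and unrevealed parts of $\Lambda_J$ by $1/8$ each.

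\emph{Revealed pieces.} Consider a query $u$ with $\dist(u,x)>r$. For a uniformly random subcube $Q$ through $u$, the distance $\dist(x,Q)$ is binomial with parameters $\dist(u,x)$ and $1/2$. By Hoeffding's inequality, the pieces through $u$ with $\dist(x,Q)\leq r/4$ have total intensity at most $e^{-r/8}$. So, except with probability $N'e^{-r/8}$, every revealed piece with a nonzero count has $\dist(x,Q)>r/4$.

For $[y]_J$ to meet such a piece, at least $r/4-k\geq r/8$ specified coordinates must all be flipped. Hence $\gamma_J(Q)\leq2^{-r/8}$ for every admissible $J$. The sum of the revealed counts has mean at most $2\lambda N'\leq N'$. By Markov's inequality, the revealed part is at most $1/8$ for all $J$ simultaneously, except with total probability $9N'2^{-r/8}$.

\emph{Unrevealed pieces.} Condition on the modified run and fix an admissible $J$. By \cref{eq:intensity}, the unrevealed part has mean at most $\sum_Q\lambda_Q\gamma_J(Q)\leq2^k\cdot2\lambda=1/16$. Let $y'$ be an independent copy of $y$. Any point of $[y]_J$ is at distance at least $\dist(y,y')$ from any point of $[y']_J$. The variance is therefore at most
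\begin{equation*}
\sum_Q\lambda_Q\gamma_J(Q)^2\leq4^k\cdot2\lambda\,\E\big[2^{-\dist(y,y')}\big]=\frac{2^k}{16}\big(1-\tau(1-\tau)\big)^{|U|}\leq\frac{2^k}{16}e^{-t/2}.
\end{equation*}
There are at most $(2p)^k$ sets $J$. By Chebyshev's inequality and a union bound, the unrevealed part is at most $1/8$ for all of them, except with probability $16(4p)^ke^{-t/2}$.

\emph{Choosing a model.} For the original sampler on input $x$, we have shown that
\begin{equation*}
\P[\G,~\text{the output is not porous}]\leq Ne^{-p}+2^{-r}+9N'2^{-r/8}+16(4p)^ke^{-t/2}\leq\tfrac12p^{-4},
\end{equation*}
because $p,t\geq r$ and $C_0$ is large. On $\G$, we have $P(x)\leq p/(\lambda2^p)\leq p^22^{-p}$. Summing over $x\in\Core$, the probability in the statement, multiplied by $\one_\G$, has expectation at most $p^{-2}/2$. The lemma follows from $\P[\G]\geq1/2$.
\end{proof}

\subsubsection{Proof of \cref{eq:binary}}
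Take the model from \cref{lemma:porous}, and suppose that $\mu$ is $(k,h)$-approximate. For each $T$, let $U=T\setminus J$ and $w(T)=|U|\,\one[|U|\geq2t]$. When $w(T)>0$, let $R_T$ be the random swap of \cref{lemma:noise} with $\tau=t/|U|$, drawn independently of $Z$. Otherwise, let $R_T=\emptyset$. That lemma gives
\begin{equation}
\label{eq:energy}
H:=\sum_Tw(T)\,\E[D_T(R_T)]\leq t\sum_{j\notin J}D(S_j)\leq thp.
\end{equation}
Write $w=w(\Delta(Z))$ and $R=R_{\Delta(Z)}$. Since $S_j\setminus J=\{j\}$, the point $X^R$ lies in $[y]_J$, where $y$ is obtained from $X$ by flipping the coordinates with $\xi_j=1$. We now combine three estimates.

First, if $Z$ is porous and $w>0$, then $X^R$ leaves the support with probability at least $1/2$. Using $w\leq p$, \cref{lemma:porous}, and \cref{eq:one},
\begin{equation}
\label{eq:first}
\E\big[w\one[X\in\Core]\big]\leq2\E\big[w\one[P(X^R)=0]\big]+\frac1p\leq2H+\frac1p.
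\end{equation}
Second, $\mu(z)\leq2\mu(z^S)+2(\sqrt{\mu(z)}-\sqrt{\mu(z^S)})^2$ for every $S$. We sum this over the pairs with $\Delta(z)=T$ and $x^S\in\Core$, average over $S=R_T$, and sum over $T$ with weights $w(T)$. This yields
\begin{equation}
\label{eq:second}
\E\big[w\one[X^R\in\Core]\big]\leq2\E\big[w\one[X\in\Core]\big]+4H.
\end{equation}
Third, $X^R\in\Core$ whenever $|y|\bmod M\in[r+k,2r-k)$. Given any $Z$ with $w>0$, \cref{lemma:mod} shows that this has probability at least $0.96(r-2k)/M\geq r/(2M)$. Therefore
\begin{equation}
\label{eq:third}
\frac r{2M}\,\E[w]\leq\E\big[w\one[X^R\in\Core]\big].
\end{equation}
Together, \cref{eq:energy,eq:first,eq:second,eq:third} give $\E[w]\leq(2M/r)(8thp+2/p)\leq16M^3hp/r+1$. Since $|\Delta(Z)|\leq k+2t+w$, we conclude that
\begin{equation*}
\rho(\mu)\leq\frac{k+2t+1}p+\frac{16M^3}r\,h\leq C_k\log^8(Np)\Big(h+\frac1p\Big),
\end{equation*}
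as claimed. \qed

\subsection{Proof of \cref{thm:explicit}}
\label{proof:explicit}
Let $\alpha(G)$ be the independence number of $G$. We use the following result of \citet{zuckerman2007}, which builds on \citet{hastad1999}: for every $\delta\in(0,1/2)$, it is $\mathsf{NP}$-hard to distinguish $v$-vertex graphs with $\alpha(G)\geq v^{1-\delta}$ from those with $\alpha(G)\leq v^\delta$.

\begin{lemma}
\label{lemma:graph}
We have $\rho^*(P_G)\geq\alpha(G)/(2p)$, and every $(k,h)$-approximate law for $P_G$ satisfies
\begin{equation*}
\rho(\mu)\leq6h+\frac{k+2^{k+1}(\alpha(G)+1)}p.
\end{equation*}
\end{lemma}
\begin{proof}
We treat points as vectors over $\mathbb F_2$. The distribution $P_G$ is uniform on the zeros of $g(x)=x_p+\sum_{\{i,j\}\in G}x_ix_j$. Let $A$ be the adjacency matrix of $G$ with $p$ added as an isolated vertex.

Let $I$ be a maximum independent set of $G$, and obtain $\tx$ from $x$ by flipping the coordinates $j\in I$ with $(Ax)_j=0$. Flipping any subset of them preserves $g(x)$ and all the values $(Ax)_j$, $j\in I$. The resulting law is therefore exact. Each $j\in I$ is flipped with probability at least $1/2$, which proves the first claim.

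For the second claim, fix $T$ with $\mu_T:=\P[\Delta(Z)=T]>0$. Call $j\in T\setminus J$ \emph{light} if $D_T(S_j)<\mu_T/6$. At most $6\sum_{j\notin J}D_T(S_j)/\mu_T$ elements of $T\setminus J$ are not light. Write the indicator vector of $S_j\cap T$ as $v_j=e_j+u_j$, where $u_j$ is supported on $J$. If $i\neq j$ are light, \cref{eq:three} shows that $g$ vanishes at $x$, $x+v_i$, $x+v_j$, and $x+v_i+v_j$ for some $x$. Adding these four values gives $v_i^\top Av_j=0$.

Partition the light coordinates into at most $2^{k+1}$ groups according to the pair $(u_j,\,e_j^\top Au_j)$. For distinct $i,j$ in the same group, with $u=u_i=u_j$,
\begin{equation*}
0=v_i^\top Av_j=A_{ij}+e_i^\top Au+e_j^\top Au+u^\top Au=A_{ij},
\end{equation*}
since $A$ is symmetric with zero diagonal. Each group is thus an independent set, and it has at most $\alpha(G)+1$ elements. It follows that
\begin{equation*}
|T|\,\mu_T\leq\big(k+2^{k+1}(\alpha(G)+1)\big)\mu_T+6\sum_{j\notin J}D_T(S_j).
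\end{equation*}
Summing over $T$ proves the lemma.
\end{proof}

Now suppose that the sampler in the theorem exists, and take $\delta=\eta/2$ and $v=p-1$ large. If $\alpha(G)\geq v^{1-\delta}$, then $\rho^*(P_G)\geq p^{-\eta}$, and so $\rho(\mu)\geq6h+p^{\eta-1}$. If $\alpha(G)\leq v^\delta$, then \cref{lemma:graph} gives $\rho(\mu)\leq6h+O_k(p^{\eta/2-1})$. By drawing $O(p^2)$ rows from $P_G$ and running the sampler on them, we can estimate $\rho(\mu)$ to within $1/p$ with probability at least $2/3$. This distinguishes the two cases in randomized polynomial time, and hence $\mathsf{NP}\subseteq\mathsf{BPP}$. \qed

\end{document}
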